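\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Learning to Gridlock]{Learning to Gridlock in a Mean-field Game of Traffic Flow:\\ Spurious Minima and a Resolution Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{traffic flow, approximate dynamic programming, mean-field games, residual minimization, spurious local minima}

\begin{document}

\begin{abstract}
Tirumalai and Baras control traffic on a ring road by gradient descent on the squared residual of a Hamilton-Jacobi-Bellman-Isaacs equation, taken over the weights of a Fourier series. We ask whether this descent can settle on a wrong controller, and how many basis functions rule that out. We use the complete cosine basis of degree $K$ in the speed, with noise strength $\epsilon$. Suppose the controller dominates the disturbance, and fix the degree in position and any $M>0$. If $K$ is large, $K\epsilon\le M$ and the discount is small, then the congestion-free loss has a local minimum of size $O(1/K)$ at which vehicles brake, although the exact solution accelerates. For sufficiently weak congestion kernels, an open set of initial weights then brings every initial traffic distribution nearly to a halt. Conversely, for positive discount, any $\eta>0$ and small $\epsilon$, all position-independent critical points of this loss are close to the exact solution once $K\ge\epsilon^{-1-\eta}$. For uniform traffic, a dominant controller and a small discount, the threshold is therefore $\epsilon^{-1+o(1)}$. Finally, for fixed positive noise and discount and any continuous kernel, a large enough basis leaves exactly one critical point for every traffic distribution.
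\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A vehicle which learns its control law while driving must judge its progress from a quantity it can compute. In approximate dynamic programming (ADP), that quantity is often the residual of the dynamic programming equation \cite{Baird}.

Tirumalai and Baras \cite{TB} apply this idea to a robust mean-field game \cite{LL} of traffic with a speed limit, building on \cite{CLM,TB0}. They expand the value function in a Fourier series. The weights descend the squared residual of the Hamilton-Jacobi-Bellman-Isaacs (HJB-I) equation, and the traffic moves under the resulting feedback. Their subject is existence and uniqueness for this ODE-PDE system. The loss is not convex in the weights, which suggests a different question.

\textbf{Question:} Can the ADP system be trapped at a wrong controller while its loss is small? If so, how many basis functions remove the trap?

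\textbf{Summary of problem.} Consider traffic which is uniform along the road, and neglect noise and discount for a moment. The Hamiltonian is even, so the loss does not change when the slope of the value function changes sign. It cannot distinguish accelerating to the speed limit from braking to a halt. Noise breaks this symmetry, and if all smooth variations are allowed, the only critical point is the true solution. However, a passage from braking to accelerating moves a layer of width $\epsilon$ across the range of speeds. A basis of degree $K$ represents that layer with some error. We show that the error forms a barrier when $K\epsilon$ is bounded and the discount is small, and that no such barrier survives when $K\ge\epsilon^{-1-\eta}$.

\textbf{Method of proof.} The trap is found by rescaling at length $1/K$. We borrow the optimal profile problem and the splitting of the square from Modica and Mortola \cite{MM}, and the passage from limiting energies to local minimizers from Kohn and Sternberg \cite{KS}. Here the profiles are band-limited, and the barrier exists because an exact viscous layer never is. For the converse, we show that the primitive of the residual at a critical point obeys a maximum principle, up to a truncation error. For general traffic we combine a hypoelliptic estimate, with the exponents familiar from \cite{Bouchut}, and a compact perturbation argument in the spirit of \cite{BRR}.

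\textbf{Novelty and Contributions.} The closest work is by Esteve-Yag\"ue, Tsai and Massucco \cite{ETM} and Bokanowski, Esteve-Yag\"ue and Tsai \cite{BET}. They use the adjoint equation to exclude spurious critical points for residuals of \emph{monotone} difference schemes, when all grid values are free. The paper \cite{ETM} also makes this observation for the viscous eikonal equation in function space. As Esteve-Yag\"ue, Tsai and Osher point out \cite{ETO}, conclusions in function space need not pass to a finite parametrization. For Markov decision processes, Lee and Yang \cite{LY} note that a gradient inequality valid in the tabular case can fail with linear features. It is also well known that a first-order residual does not select the viscosity solution \cite{ETM,ETO}, and networks with Fourier features have been observed to end near wrong solutions \cite{Jim}.

Our equation has positive noise and a unique solution, and our discretization is not monotone. To our knowledge, no earlier result determines how the size of a linear basis must scale with the noise to exclude spurious critical points. We find the exponent for uniform traffic. The trap also shows that no fixed number of modes per viscous layer is enough for all discounts.

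\textbf{Summary.} The results are:
\begin{enumerate}
\item a trap with loss $O(1/K)$ for large $K\le M/\epsilon$, given a dominant controller, a small discount, a fixed degree in position and a weak kernel (Theorem \ref{trap});
\item accuracy of all position-independent critical points of the congestion-free loss for $K\ge\epsilon^{-1-\eta}$ and small $\epsilon$ (Theorem \ref{resolved}), and the resulting threshold (Corollary \ref{threshold});
\item uniqueness of the critical point for every traffic distribution, at fixed noise and with a large enough basis (Theorem \ref{general}).
\end{enumerate}

\textbf{Notation.} For brevity the road has length $2\pi$ and the speed limit is $\pi$. Thus $\T=\R/2\pi\mathbb Z$ and $Y=\T\times[0,\pi]$, with coordinates $(x,v)$ and measure $dx\,dv/2\pi$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Y)$, and $\mathcal P(Y)$ is the set of probability measures on $Y$. Constants $c,C>0$ may change from line to line. We use two classical facts \cite{Zyg}. A trigonometric polynomial $f$ of degree $K$ satisfies Bernstein's inequality $\|f'\|_\infty\le K\|f\|_\infty$. If $\Pi$ is Fourier truncation at degree $K\ge2$ and $\Pi^\perp=1-\Pi$, then every periodic $f$ satisfies
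\begin{equation}\label{jackson}
\|\Pi^\perp f\|_\infty\le C_k K^{-k}\log K\,\|f^{(k)}\|_\infty,\qquad k\ge1.
\end{equation}

\section{Problem Formulation}

In \cite{TB}, a vehicle follows $dx_t=v_t\,dt$ and $dv_t=(u_t+w_t)\,dt+\sqrt{2\epsilon}\,dW_t$, with the speed reflected at $0$ and $\pi$. The control $u$ minimizes, and the disturbance $w$ maximizes, the expectation of
\[
\int_0^\infty e^{-\alpha t}\Big(\frac{u_t^2}2-\frac{w_t^2}{2\gamma^2}+v_t\big(F_{m_t}(x_t)-\beta^{-1}\big)\Big)dt,
\qquad F_m(x):=\int_Y\phi(x,x')\,dm(x',v').
\]
Here $m_t$ is the traffic distribution and $\phi\in C(\T^2)$ is the congestion kernel. We fix $\beta,\gamma>0$ and bounds $0<w_{max}<u_{max}$ throughout. The ADP system uses the smooth feedbacks
\[
\tilde u(p):=-u_{max}\tanh p,\qquad \tilde w(p):=w_{max}\tanh(\gamma^2p),
\]
where $p$ is the derivative of the value function in $v$. Set
\[
b:=\tilde u+\tilde w,\qquad H(p):=-\frac{\tilde u(p)^2}2+\frac{\tilde w(p)^2}{2\gamma^2}-p\,b(p),\qquad \Theta(p):=H(p)-pH'(p).
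\]
The function $H$ is even and $H(0)=0$. Let $B:=u_{max}-w_{max}$. As $p\to+\infty$, $H(p)-Bp$ tends to a constant exponentially fast, together with its derivatives. Hence
\begin{equation}\label{Hbounds}
H',\quad H'',\quad H-B|p|,\quad \Theta,\quad p\,\Theta',\quad HH'-B^2p\quad\text{are bounded on }\R.
\end{equation}
Also, $H$ is meromorphic on $\mathbb C$, with a double pole at $i\pi/(2\max\{1,\gamma^2\})$.

We say that \emph{the controller dominates the disturbance} if
\begin{equation}\tag{D}\label{D}
H'(p)>0>b(p)\quad\text{for all }p>0.
\end{equation}
This holds, for example, if $u_{max}\le1$ and $2\max\{1,\gamma^2\}w_{max}<u_{max}$. Indeed, $z\operatorname{sech}^2z\le\tanh z\le z$ shows that $H'(p)$ and $-b(p)$ are then both at least $u_{max}\tanh p-2w_{max}\tanh(\gamma^2p)>0$.

The HJB-I residual of a function $V$ with $V_v=0$ on $\partial Y$ is
\[
R(V,m):=\epsilon V_{vv}-H(V_v)+vV_x-\alpha V+v\big(F_m(x)-\beta^{-1}\big).
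\]
For $\alpha>0$ and $F_m=0$, the equation $R=0$ has a unique solution $V_*$ (see Theorem \ref{general}). By uniqueness it is independent of $x$, so it solves an ODE and is smooth. Its derivative satisfies $\epsilon p''-H'(p)p'-\alpha p=1/\beta$ with $p(0)=p(\pi)=0$. The maximum principle gives
\begin{equation}\label{true}
V_*'<0\quad\text{on }(0,\pi).
\end{equation}
So the exact solution accelerates at every speed.

\section{Approximate Dynamic Programming}

Let $X_{J,K}$ be the span of $\cos(kx)\cos(jv)$ and $\sin(kx)\cos(jv)$ for $0\le k\le J$ and $0\le j\le K$. The loss is
\[
E(V,m):=\|R(V,m)\|^2,\qquad V\in X_{J,K}.
\]
We write $E_0(V)$ for the congestion-free loss, in which $F_m=0$. A \emph{solution of the ADP system} with learning rate $\theta^{-1}$ consists of a $C^1$ curve $V(t)\in X_{J,K}$, with weights $a(t)$, and a weakly continuous curve $m_t\in\mathcal P(Y)$, such that
\begin{equation}\label{adp}
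\dot a=-\theta^{-1}\nabla_aE(V,m_t),\qquad
\frac d{dt}\int_Y\psi\,dm_t=\int_Y\big(\epsilon\psi_{vv}+b(V_v)\psi_v+v\psi_x\big)dm_t
\end{equation}
for all $\psi\in C^2(Y)$ with $\psi_v=0$ on $\partial Y$.

Besides allowing $J\ne K$, we depart from the formulas of \cite{TB} in two ways. First, the basis there contains only even $j$. Its members are symmetric about half the speed limit, so by \eqref{true} they cannot approximate $V_*$. We include all $j$. Second, the residual there has the term $+\alpha V$, whereas the discounted cost gives $-\alpha V$. Theorem \ref{trap} covers both signs.

Suppose $V$ is independent of $x$. Then so is its congestion-free residual, and the linearization preserves Fourier modes in $x$. Thus $V$ is critical for $E_0$ in $X_{J,K}$ if and only if it is critical in $X_{0,K}$. Suppose also that $\phi$ is a convolution kernel of mean zero and any size, such as the sine kernel of \cite{TB}. Then each such critical point, paired with the density proportional to $\exp(\epsilon^{-1}\int_0^vb(V'))$, is a rest point of \eqref{adp}. These rest points describe \emph{uniform traffic}, and they do not depend on $J$.

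\section{Theoretical Results}

Under \eqref{D}, let $P(g)\ge0$ be the root of $H=g$ for $g\ge0$, and put $P_0(v):=P((\pi-v)/\beta)$. Recall that a vehicle brakes where $V_v>0$.

\begin{theorem}\label{trap}
Assume \eqref{D}. Fix $J\ge0$, $M>0$ and $\delta\in(0,\pi/2)$. There are $K_1,\alpha_1,C_1>0$ such that, whenever
\[
K\ge K_1,\qquad 0<K\epsilon\le M,\qquad 0<|\alpha|\le\alpha_1,
\]
there is a bounded open set $\mathcal U\subset X_{J,K}$ with the following properties.
\begin{enumerate}
\item $\mathcal U$ contains a local minimizer of $E_0$. Every $V\in\mathcal U$ satisfies $E_0(V)\le C_1/K$, and $V_v>\frac12P_0$ on $\T\times[\delta,\pi-\delta]$.
\item There is $\kappa>0$, depending also on $K,\epsilon,\alpha$, such that the following holds if $\|\phi\|_\infty\le\kappa$. For every learning rate and every $m_0\in\mathcal P(Y)$, any solution of \eqref{adp} with $V(0)\in\mathcal U$ remains in $\mathcal U$, and
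\[
\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_Yv\,dm_t\,dt\le\delta .
\]
\item As $K\to\infty$, $K\epsilon\to0$ and $\alpha\to0$, we have $\min_{\mathcal U}E_0\big/\min_{X_{J,K}}E_0\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Outline of proof.} Let $I:=[\delta,\pi-\delta]$, and define the open set of braking value functions
\[
\mathcal O:=\{V\in X_{J,K}:\ V_v>\tfrac12P_0\text{ on }\T\times I\}.
\]
We identify the limit $S$ of $K\inf_{\mathcal O}E_0$ as the cost of two boundary layers. We then show that points of $\partial\mathcal O$ cost strictly more. We may decrease $\delta$ freely.

Call a sequence of parameters \emph{admissible} if $K\to\infty$, $0\ne\alpha\to0$, $0<K\epsilon\le M$ and $K\epsilon\to\tau\in[0,M]$. We suppress its index. Write
\[
p:=V_v,\qquad G:=vV_x-\alpha V-v/\beta,\qquad R=\epsilon p_v-H(p)+G .
\]
Since $p$ vanishes at $v=0,\pi$, we have $\int_0^\pi H(p)p_v\,dv=0$. So for each $x$,
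\begin{equation}\label{split}
\int_0^\pi R^2\,dv=\int_0^\pi\Big(\epsilon^2p_v^2+(H(p)-G)^2-2\epsilon\,pG_v\Big)dv .
\end{equation}

\textbf{Step 0. Preliminary Results on Profiles.}
Let $\mathcal B$ be the space of bounded real functions on $\R$ whose Fourier transform is supported in $[-1,1]$. Its members have bounded derivatives of all orders. Let $f_K$ be uniformly bounded trigonometric polynomials of degree $K$, and let $v_K$ be any points. By Bernstein's inequality, a subsequence of $f_K(v_K\pm y/K)$ converges in $C^1_{loc}$ to a member of $\mathcal B$. We call this limit a \emph{blow-up}.

\begin{lemma}\label{nolayer}
If $\tau\ge0$, $g>0$, $q\in\mathcal B$ and $|q(0)|<P(g)$, then $\tau q'-H(q)+g\not\equiv0$.
\end{lemma}
\begin{proof}
For $\tau=0$, evaluate at $0$. Let $\tau>0$ and suppose $\tau q'=H(q)-g$. Then $q$ decreases from $P(g)$ to $-P(g)$. Since $H'(P(g))>0$, $q'$ decays exponentially at both ends. Its Fourier transform is then analytic and compactly supported, hence zero. This contradicts $q'(0)<0$.
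\end{proof}

For $g>0$, let $\mathcal B_g$ consist of the odd $q\in\mathcal B$ with $q-P(g)\in L^2(0,\infty)$. It contains a suitable mollification of $P(g)\sgn$. For $q\in\mathcal B_g$ we have $q(\infty)=P(g)$. We also have $q'\in L^2$, because $q'=q*\varrho'$ for any Schwartz function with $\hat\varrho=1$ near $[-1,1]$. Define
\[
\mathcal I_\pm(q,g):=\int_0^\infty(\pm\tau q'-H(q)+g)^2dy,\qquad \sigma_\pm(g):=\inf_{q\in\mathcal B_g}\mathcal I_\pm(q,g),\qquad\sigma_\pm(0):=0 .
\]
With $\Psi(p,g):=\int_0^p(g-H(z))\,dz$, expanding the squares gives
\begin{equation}\label{gap}
\sigma_+(g)-\sigma_-(g)=4\tau\,\Psi(P(g),g)\ge0 .
\end{equation}
Set
\[
S:=\inf_{\lambda\ge\pi/\beta}\big[\sigma_+(\lambda)+\sigma_-(\lambda-\pi/\beta)\big].
\]
If $q\in\mathcal B_g$, then $\mathcal I_\pm(P(g')q/P(g),g')$ is continuous in $g'\ge0$ by dominated convergence, and it vanishes at $g'=0$. So $\sigma_\pm$ are upper semicontinuous, and $S$ is also the infimum over $\lambda>\pi/\beta$. Using one fixed pair of profiles, we choose $C_1$ such that $S<C_1$ for all $\tau\in[0,M]$.

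\textbf{Step 1. Compactness.}

\begin{lemma}\label{compact}
For $K$ large, $|\alpha|$ small and $K\epsilon\le M$, the inequality $E_0(V)\le C_1/K$ implies
\[
|\alpha V(0,0)|+\|p\|_\infty+\|V_x\|_\infty+\|\nabla G\|_\infty\le C,
\]
with $C$ independent of $K,\epsilon,\alpha,\delta$. Along an admissible sequence of such $V$, a subsequence of $G$ converges uniformly to $\lambda-v/\beta$ for some $\lambda\ge\pi/\beta$.
\end{lemma}
\begin{proof}
Let $\lambda_0:=-\alpha V(0,0)$ and $N:=1+|\lambda_0|+\|p\|_\infty+\|V_x\|_\infty$. Then
\begin{equation}\label{Gform}
G=\lambda_0+vV_x-v/\beta+O(|\alpha|N).
\end{equation}
Bernstein's inequality in each variable gives $|\nabla G|+|R_x|\le CN$ and $|R_v|\le CKN$. It suffices to bound $N$.

Suppose $N\to\infty$ along an admissible sequence. If $|R|\ge cN$ at some point, the derivative bounds give $KE_0\ge c'N^2$. Hence $\|R\|_\infty=o(N)$. Let $q$ be a blow-up of $p(0,\cdot)/N$ at $v=0$, and let $g=\lim\lambda_0/N$ along a subsequence. Then $q$ is odd, and $\tau q'-B|q|+g=0$ for $y\ge0$, hence on $\R$ by parity. If $\tau>0$, then $|q|$ is differentiable, which forces $q'(0)=0$. So $g=0$ for every $\tau$. Thus $\lambda_0=o(N)$, and integrating $R$ in $v$ yields
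\begin{equation}\label{intR}
\int_0^\pi H(p)\,dv=\int_0^\pi vV_x\,dv+o(N)\quad\text{uniformly in }x.
\end{equation}
Averaging in $x$ gives $\|p\|_{L^1(Y)}=o(N)$. All norms on trigonometric polynomials of degree $J$ are equivalent, so $\sup_x\int_0^\pi(|p|+|p_x|)\,dv=o(N)$. Therefore $V_x(x,v)=V_x(x,0)+o(N)$, and \eqref{intR} gives $\|V_x\|_\infty=o(N)$. By \eqref{Gform}, $\|G\|_\infty=o(N)$. At a maximum of $|p|$ we have $p_v=0$, so $H(p)=G-R=o(N)$ there. Altogether $N=o(N)$, a contradiction.

We may now assume that $\lambda_0\to\lambda$ and that $G\to G_\infty$ uniformly. By \eqref{Gform}, $G_\infty(\cdot,v)$ is a trigonometric polynomial with mean $\lambda-v/\beta$. By \eqref{split}, $\|H(p)-G\|\to0$. For each $v$, the functions $p(\cdot,v)$ lie in a bounded set of a finite-dimensional space. So for almost every $v$, there is a real trigonometric polynomial $f$ with $H\circ f=G_\infty(\cdot,v)$. A nonconstant real trigonometric polynomial maps $\mathbb C$ onto $\mathbb C$. Since $H$ has a pole and $G_\infty(\cdot,v)$ is entire, $f$ must be constant. Hence $G_\infty=\lambda-v/\beta$, and $H\ge0$ gives $\lambda\ge\pi/\beta$.
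\end{proof}

\textbf{Step 2. The Lower Bound.}

\begin{lemma}\label{lower}
Let $\delta$ be small, depending on $J$ and $M$. Take a convergent sequence as in Lemma \ref{compact}, and suppose that $\tau=0$ or that $V\in\overline{\mathcal O}$. For arbitrary points $x_K\in\T$, let
\[
e:=\liminf K\int_0^\pi R(x_K,v)^2\,dv .
\]
Then $e>0$ and $e\ge S$. If also $|p(x_K,v_K)|\le\frac34P_0(v_K)$ for some $v_K\in I$, then $e>S$.
\end{lemma}
\begin{proof}
We may assume $e<\infty$, and pass to a subsequence which attains $e$. We omit $x_K$. Let $q_0(y)=\lim p(y/K)$ and $q_1(y)=\lim p(\pi-y/K)$ be blow-ups. Both are odd. The rescaled residuals converge locally uniformly to
\[
\tau q_0'-H(q_0)+\lambda\qquad\text{and}\qquad-\tau q_1'-H(q_1)+\lambda-\pi/\beta .
\]
The first is even and, by Lemma \ref{nolayer}, not identically zero. So $e>0$.

By \eqref{split} and Lemma \ref{compact}, $H(q_0)-\lambda\in L^2(0,\infty)$. This function is uniformly continuous, so $q_0$ tends to $P(\lambda)$ or to $-P(\lambda)$. Since $H'(P(\lambda))>0$, one of $\pm q_0$ belongs to $\mathcal B_\lambda$. Likewise, one of $\pm q_1$ belongs to $\mathcal B_{\lambda-\pi/\beta}$ if $\lambda>\pi/\beta$.

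In what follows we let $K\to\infty$ and then $L\to\infty$. By \eqref{gap}, the interval $[\pi-L/K,\pi]$ contributes at least $\sigma_-(\lambda-\pi/\beta)$ to $e$. The interval $[0,L/K]$ contributes at least $\sigma_+(\lambda)$ if $q_0\in\mathcal B_\lambda$, and at least $\sigma_-(\lambda)$ otherwise.

\emph{Case 1: $q_0\in\mathcal B_\lambda$ or $\tau=0$.} The two ends contribute at least $S$. If the points $v_K$ exist, we may assume $v_K\to v_*\in I$. A blow-up $q$ at $v_K$ satisfies $|q(0)|\le\frac34P_0(v_*)<P(\lambda-v_*/\beta)$. By Lemma \ref{nolayer}, the interval $|v-v_K|\le L/K$ contributes a further positive amount.

\emph{Case 2: $-q_0\in\mathcal B_\lambda$ and $\tau>0$.} Put $p_0:=\frac12P_0(\pi/2)$ and $v':=L/K$. We have $p(v')<0$ and $p(\delta)\ge p_0$, so $p(v'')=p_0$ for some $v''\in(v',\delta]$. From $(r+s)^2\ge4rs$,
\[
\int_{v'}^{v''}R^2\,dv\ge4\epsilon\int_{v'}^{v''}p_v\,(G-H(p))\,dv
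=4\epsilon\Big(\big[\Psi(p,G)\big]_{v'}^{v''}-\int_{v'}^{v''}pG_v\,dv\Big).
\]
So this interval contributes at least
\[
4\tau\Big(\Psi(P(\lambda),\lambda)+\Psi\big(p_0,\tfrac{\pi}{2\beta}\big)-C\delta\Big),
\]
where $C$ comes from Lemma \ref{compact}. The middle term is positive, and we take $C\delta$ smaller than it. By \eqref{gap}, the contribution exceeds $\sigma_+(\lambda)-\sigma_-(\lambda)$. Hence $e>S$.
\end{proof}

\textbf{Step 3. The Upper Bound.}

\begin{lemma}\label{upper}
Along every admissible sequence, $\limsup K\inf_{\mathcal O}E_0\le S$.
\end{lemma}
\begin{proof}
Choose $\lambda>\pi/\beta$, $q_0\in\mathcal B_\lambda$ and $q_1\in\mathcal B_{\lambda-\pi/\beta}$ such that $\mathcal I_+(q_0,\lambda)+\mathcal I_-(q_1,\lambda-\pi/\beta)$ is as close to $S$ as we wish. After a slight dilation, both spectra lie in $[-\vartheta,\vartheta]$ for some $\vartheta<1$. Solve $g'=-1/\beta-\alpha P(g)$ with $g(0)=\lambda$, and set $Q:=P(g)$. Then $Q\to P(\lambda-v/\beta)$ in $C^1[0,\pi]$. Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ near $\pi$. Define
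\[
\tilde p(v):=\frac{\chi Q}{q_0(\infty)}\,q_0(Kv)+\frac{(1-\chi)Q}{q_1(\infty)}\,q_1(K(\pi-v)).
\]

We turn $\tilde p$ into a polynomial. Reflect the first amplitude evenly about $0$ and the second about $\pi$, and extend both by zero. They are then uniformly Lipschitz and compactly supported on $\R$. Convolve them with $K\varrho(K\cdot)$, where $\varrho$ is an even Schwartz function with integral $1$ and spectrum in $[\vartheta-1,1-\vartheta]$. This changes the amplitudes by $O(K^{-1}(1+|v|)^{-2})$, and their derivatives by $O((1+|v|)^{-2})$. Both terms now have spectrum in $[-K,K]$. Summing their $2\pi$-translates gives an odd trigonometric polynomial $p$ of degree at most $K$, with
\[
|p-\tilde p|+\epsilon|p'-\tilde p'|\le C/K\quad\text{on }[0,\pi].
\]

Let $V:=-\lambda/\alpha+\int_0^vp$. Since $p\to P(\lambda-v/\beta)>P_0$ uniformly on $I$, eventually $V\in\mathcal O$. We have $\|p-Q\|=O(K^{-1/2})$ and $G=H(Q)-\alpha\int_0^v(p-Q)$. As $\alpha\to0$, it follows that
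\[
R=\epsilon\tilde p'-H(\tilde p)+H(Q)+o(K^{-1/2})\quad\text{uniformly}.
\]
The main term is bounded by $C(\omega(Kv)+\omega(K(\pi-v))+1/K)$, where
\[
\omega:=\sum_{i=0,1}\big(|q_i'|+|q_i-q_i(\infty)|\big)\in L^2(0,\infty).
\]
So the contribution of $[L/K,\pi-L/K]$ to $KE_0(V)$ vanishes as $K\to\infty$ and then $L\to\infty$. Rescaling at the two ends gives $KE_0(V)\to\mathcal I_+(q_0,\lambda)+\mathcal I_-(q_1,\lambda-\pi/\beta)$.
\end{proof}

\textbf{Step 4. The Barrier.}
Let $E_{\mathcal O}:=\inf_{\mathcal O}E_0$. We claim that for suitable $K_1$ and $\alpha_1$,
\begin{equation}\label{barrier}
E_{\mathcal O}<C_1/K\qquad\text{and}\qquad E_0>E_{\mathcal O}\text{ on }\partial\mathcal O .
\end{equation}
If not, \eqref{barrier} fails along an admissible sequence. By Lemma \ref{upper} the first inequality eventually holds. So there are $V\in\partial\mathcal O$ with $\limsup KE_0(V)\le S$, and we pass to the subsequence of Lemma \ref{compact}. Each $V$ has a point of $\T\times I$, with speed $v_K$ say, at which $p=\frac12P_0$. Since $|p_x|\le J\|p\|_\infty\le C$, we have $|p(x,v_K)|\le\frac34P_0(v_K)$ on a closed arc of fixed length. Apply Lemma \ref{lower} at the points which minimize $\int_0^\pi R^2dv$ over this arc and over $\T$. Integrating in $x$ gives $\liminf KE_0(V)>S$, a contradiction.

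By Lemma \ref{compact} and $\alpha\neq0$, the set $\{E_0\le C_1/K\}$ is compact. Hence $\inf_{\partial\mathcal O}E_0>E_{\mathcal O}$. By Sard's theorem, $E_0$ has a regular value $\ell$ with
\[
E_{\mathcal O}<\ell<\min\Big\{C_1/K,\ \inf_{\partial\mathcal O}E_0\Big\}.
\]
Set $\mathcal U:=\{V\in\mathcal O:E_0(V)<\ell\}$. It is nonempty, bounded and open, and $E_0=\ell$ on $\partial\mathcal U$. So the value $E_{\mathcal O}$ is attained in $\mathcal U$. This proves (1).

When $\tau=0$, Lemma \ref{lower} applies to global minimizers as well. With Lemma \ref{upper}, it shows that $KE_{\mathcal O}$ and $K\min_{X_{J,K}}E_0$ both tend to $S$, and that $S>0$. This proves (3).

\textbf{Step 5. Gridlock.}
On the compact set $\partial\mathcal U$, $|\nabla_aE_0|$ is bounded below by a positive number. There, $\nabla_aE(V,m)-\nabla_aE_0(V)=O(\|\phi\|_\infty)$ uniformly in $m$. So for small $\kappa$, we have $\frac d{dt}E_0(V(t))<0$ whenever $V(t)\in\partial\mathcal U$. A solution starting in $\mathcal U$ therefore cannot reach $\partial\mathcal U$.

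To bound the speed, we carry out the construction with a much smaller $\delta'$ in place of $\delta$. By \eqref{D}, $b^*(v):=\sup\{b(p):p\ge\frac12P_0(v)\}$ is continuous and negative on $[0,\pi)$. Let $b_0:=u_{max}+w_{max}$. Choose a continuous $\bar b$ with $b^*\le\bar b\le b_0$, equal to $b^*$ on $[2\delta',\pi-2\delta']$ and to $b_0$ outside $(\delta',\pi-\delta')$. Then $b(V_v)\le\bar b$ for all $V\in\mathcal U$.

Put $U(v):=\int_0^v\bar b$. We have $U\ge0$ on $[0,\delta']$, and for small $\delta'$ we have $U\le-c$ on $[\delta/2,\pi]$. Thus
\[
\bar v:=\frac{\int_0^\pi ve^{U/\epsilon}dv}{\int_0^\pi e^{U/\epsilon}dv}\le\frac\delta2+\frac{\pi^2}{\delta'}e^{-c/\epsilon}\le\delta
\]
after increasing $K_1$, since $\epsilon\le M/K_1$. Define $\psi(v)$ by
\[
\psi'(v):=\epsilon^{-1}e^{-U(v)/\epsilon}\int_0^v(\bar v-z)e^{U(z)/\epsilon}dz .
\]
Then $\psi'\ge0$, $\psi'(0)=\psi'(\pi)=0$, and $\epsilon\psi''+\bar b\psi'=\bar v-v$. By \eqref{adp}, $\frac d{dt}\int\psi\,dm_t\le\bar v-\int v\,dm_t$. Since $\psi$ is bounded, averaging in time proves (2).
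\end{proof}

We next show that slightly more than $1/\epsilon$ modes remove every spurious rest point of uniform traffic. We do not need \eqref{D}, and we assume no bound on the weights.

\begin{theorem}\label{resolved}
Fix $\alpha>0$ and $\eta>0$. There are $\epsilon_0,C>0$ such that the following holds for $0<\epsilon\le\epsilon_0$, $K\ge\epsilon^{-1-\eta}$ and all $J$. Every critical point $V$ of $E_0$ in $X_{J,K}$ which is independent of $x$ has a residual $R$ with
\[
\alpha\|V-V_*\|_\infty\le\|R\|_\infty\le C\,\frac{\log K}{K\epsilon}.
\]
\end{theorem}

\begin{proof}
\textbf{Outline of proof.} We bound the loss and then $V$. This lets us show that $V'$ is smooth on the scale $\epsilon$, up to a small remainder. The truncation error is then small enough for a maximum principle. Throughout, $K\epsilon\ge K^{\eta/(1+\eta)}$, so $\log K/(K\epsilon)\to0$ as $\epsilon\to0$.

Here $p=V'$, $G=-\alpha V-v/\beta$, and we write $E:=E_0(V)$. We extend $V,G,R$ to even $2\pi$-periodic functions, and $p$ to an odd one. Criticality means
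\begin{equation}\label{crit}
\langle R,\mathcal L\varphi\rangle=0\ \text{ for all }\varphi\in X_{0,K},\qquad \mathcal L\varphi:=\epsilon\varphi''-H'(p)\varphi'-\alpha\varphi .
\end{equation}

\textbf{Step 1. Boundedness of the Loss.}
On $[0,\pi]$ we have $\mathcal LV=R+\Theta(p)+v/\beta$. So \eqref{crit} with $\varphi=V$ gives $E\le C$. Since $-G'=\alpha p+1/\beta$, \eqref{split} gives
\begin{equation}\label{energy}
\epsilon^2\|p'\|^2+\|H(p)-G\|^2+\alpha\epsilon\|p\|^2\le E+C\epsilon\le C .
\end{equation}

\textbf{Step 2. Boundedness of the Value Function.}
We claim that $\Lambda:=\|G\|_\infty\le C$ for small $\epsilon$. If not, there is a sequence of critical points with $\epsilon\to0$ and $\Lambda\to\infty$. We construct a variation which contradicts \eqref{crit}.

By \eqref{Hbounds}, $|G'|\le C(1+|G|+|H(p)-G|)$. Gr\"onwall's inequality and \eqref{energy} give $\Lambda\le C(1+\min|G|)$. So $G$ has one sign. It is positive, because $H$ is bounded below and $\|H(p)-G\|\le C$. Thus $G\ge c\Lambda$ and $c\Lambda\le\|p\|\le C\Lambda$. The term $C\epsilon$ in \eqref{energy} can now be absorbed:
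\begin{equation}\label{energy2}
\epsilon^2\|p'\|^2+\|H(p)-G\|^2+c\,\epsilon\Lambda^2\le E .
\end{equation}
In particular $E>0$, and $\|p\|_\infty^2\le2\|p\|\|p'\|\le C\epsilon^{-3/2}E$.

Let $Q(v)$ be the positive root of $H(Q)=G(v)$, which is unique for large $\Lambda$. Set $D:=QH'(Q)=G-\Theta(Q)$. Both $Q$ and $D$ are comparable to $\Lambda$, and $|D'|\le C(1+|p|)$. Define
\[
\varphi(v):=-\Lambda\exp\Big(-\alpha\int_0^v\frac pD\Big),\qquad \mu:=-\frac{\alpha\varphi}D .
\]
Then $\varphi'=\mu p$, $c\le\mu\le C$ and $|\mu'|\le C(1+|p|)/\Lambda$. A direct computation gives
\[
\mathcal L\varphi=\mu R+\mu\big(\Theta(p)-\Theta(Q)\big)+\epsilon\mu'p .
\]
We have $|\Theta(p)-\Theta(Q)|\le C|H(p)-G|/\Lambda$. Where $|p|\ge Q/2$, this follows from $|\Theta'|\le C/\Lambda$ and $H'\ge B/2$ on $[Q/2,\infty)$. Elsewhere it holds because $\Theta$ is bounded and $|H(p)-G|\ge c\Lambda$. Also,
\[
\epsilon\|\mu'p\|\le C\epsilon(1+\|p\|_\infty)\le C\epsilon^{1/4}E^{1/2}.
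\]
With \eqref{energy2}, these bounds give $\langle R,\mathcal L\varphi\rangle\ge cE$ and $\epsilon\|\varphi''\|\le CE^{1/2}$.

Since $\varphi'(0)=\varphi'(\pi)=0$, the even periodic extension of $\varphi$ is in $H^2$. By \eqref{crit},
\[
\langle R,\mathcal L\varphi\rangle=\langle R,\mathcal L\Pi^\perp\varphi\rangle
=\epsilon\langle\Pi^\perp R,\varphi''\rangle-\langle R,H'(p)\Pi^\perp\varphi'+\alpha\Pi^\perp\varphi\rangle .
\]
Here $\|\Pi^\perp\varphi'\|+\|\Pi^\perp\varphi\|\le2\|\varphi''\|/K$, and
\[
\|\Pi^\perp R\|=\|\Pi^\perp(H(p)+|v|/\beta)\|\le C\,\frac{1+\|p'\|}K\le C\,\frac{E^{1/2}}{K\epsilon}.
\]
So $cE\le CE/(K\epsilon)$. This is impossible, since $K\epsilon\to\infty$.

\textbf{Step 3. Regularity on the Scale $\epsilon$.}
Taking $\varphi=1$ in \eqref{crit} shows that $R$ has mean zero. So $Z:=\alpha\int_0^vR$ is odd and periodic, and it is bounded by Step 1. Integration by parts turns \eqref{crit} into $\Pi(\epsilon R'+H'(p)R-Z)=0$. The two terms containing $H'(p)p'$ cancel, which leaves
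\begin{equation}\label{EL}
\epsilon^2p''+\epsilon\Pi G'+\Pi\Gamma=0,\qquad\Gamma:=H'(p)\big(G-H(p)\big)-Z .
\end{equation}
Since $G'=-\alpha p-\beta^{-1}\sgn v$ on $(-\pi,\pi)$, this is equivalent to
\begin{equation}\label{fixed}
p=\mathcal G\big(B^2p+\Gamma-\epsilon\beta^{-1}\sgn v\big),\qquad\mathcal G:=\Pi\,(B^2+\alpha\epsilon-\epsilon^2\partial_v^2)^{-1}.
\end{equation}
If $(B^2+\alpha\epsilon)h-\epsilon^2h''=f$, then $\|h\|_\infty+\epsilon\|h'\|_\infty+\epsilon^2\|h''\|_\infty\le C\|f\|_\infty$. By \eqref{jackson} and $\log K\le K\epsilon$, the convolution operators $\mathcal G$ and $\epsilon\partial_v\mathcal G$ are therefore uniformly bounded on $L^\infty$. By \eqref{Hbounds} and Step 2, $B^2p+\Gamma$ is bounded. So $p$, $\epsilon p'$ and $R$ are uniformly bounded, and $G$ and $Z$ are uniformly Lipschitz.

For $k\ge1$, say that a family of periodic functions is of class $\mathcal C_k$ if each member can be written as $f_1+f_2$ with
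\[
\max_{0\le i\le k}\epsilon^i\|f_1^{(i)}\|_\infty+\epsilon^{-1}\|f_2\|_\infty+\|f_2'\|_\infty\le C_k .
\]
Uniformly bounded and Lipschitz families belong to every $\mathcal C_k$, by mollification on the scale $\epsilon$. A smooth function $\Phi$ of a vector $f$ of members of $\mathcal C_k$ is again in $\mathcal C_k$. To see this, use the splitting $\Phi(f)=\Phi(f_1)+(\Phi(f)-\Phi(f_1))$ and the chain rule.

We have shown that $p\in\mathcal C_1$. Suppose $p\in\mathcal C_k$. Then $B^2p+\Gamma=f_1+f_2\in\mathcal C_k$. By \eqref{fixed}, $p=\mathcal Gf_1+\mathcal G(f_2-\epsilon\beta^{-1}\sgn v)$, and this splitting shows $p\in\mathcal C_{k+1}$. So $\Gamma\in\mathcal C_k$ for all $k$. Taking $k\ge(1+\eta)/\eta$, we get from \eqref{jackson}
\begin{equation}\label{tail}
\|\Pi^\perp\Gamma\|_\infty+\|\Pi^\perp G\|_\infty\le C\big((K\epsilon)^{-k}+K^{-1}\big)\log K\le C\,\frac{\log K}K .
\end{equation}

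\textbf{Step 4. The Maximum Principle.}
Let $\tilde R:=R-\Pi^\perp G$ and $\tilde Z:=\alpha\int_0^v\tilde R$. Both are smooth and periodic. By \eqref{EL},
\[
\epsilon\tilde Z''+H'(p)\tilde Z'-\alpha\tilde Z=\alpha r,\qquad r:=\Pi^\perp\Gamma-H'(p)\Pi^\perp G+Z-\tilde Z .
\]
By \eqref{tail}, $\|r\|_\infty\le C\log K/K$. The maximum principle gives $\|\tilde Z\|_\infty\le\|r\|_\infty$. By Landau's inequality and the equation,
\[
\|\tilde Z'\|_\infty^2\le2\|\tilde Z\|_\infty\|\tilde Z''\|_\infty\le C\epsilon^{-1}\|r\|_\infty\big(\|\tilde Z'\|_\infty+\|r\|_\infty\big).
\]
Hence $\alpha\|\tilde R\|_\infty=\|\tilde Z'\|_\infty\le C\|r\|_\infty/\epsilon$, which gives the bound on $R$. Finally, $h:=V-V_*$ solves $\epsilon h''-\zeta h'-\alpha h=R$ with Neumann conditions and a bounded coefficient $\zeta$. So $\alpha\|h\|_\infty\le\|R\|_\infty$.
\end{proof}

\begin{corollary}\label{threshold}
Assume \eqref{D}, and fix a sufficiently small $\alpha>0$. Put $c_*:=\frac14\int_{\pi/4}^{3\pi/4}P_0\,dv$. Let $K_*(\epsilon)$ be the supremum of those $K$ for which $E_0$ has a position-independent critical point $V\in X_{K,K}$ with $\|V-V_*\|_\infty\ge c_*$. Then
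\[
\lim_{\epsilon\to0}\frac{\log K_*(\epsilon)}{\log(1/\epsilon)}=1 .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{trap} with $J=0$, $M=1$, $\delta=\pi/4$ and $K=\lfloor1/\epsilon\rfloor$. The local minimizer is also critical in $X_{K,K}$. It increases by at least $2c_*$ across $[\pi/4,3\pi/4]$, while $V_*$ decreases by \eqref{true}. So $K_*\ge\lfloor1/\epsilon\rfloor$ for small $\epsilon$. For each $\eta>0$, Theorem \ref{resolved} gives $K_*\le\epsilon^{-1-\eta}$ for small $\epsilon$.
\end{proof}

Our last result treats arbitrary traffic and kernels of any size. It does not need \eqref{D}, but its threshold is not explicit. Let $\mathcal A:=\alpha-\epsilon\partial_v^2-v\partial_x$, and let $\mathcal D$ be the completion of $X:=\bigcup_{J,K}X_{J,K}$ in the norm $\|\mathcal A\varphi\|$. The proof shows that this norm controls $\varphi$, $\varphi_v$ and $\varphi_{vv}$ in $L^2$.

\begin{theorem}\label{general}
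Fix $\epsilon,\alpha>0$ and $\phi\in C(\T^2)$. There is $K_0$ such that, for all $J,K\ge K_0$ and every $m\in\mathcal P(Y)$, the loss $E(\cdot,m)$ has exactly one critical point in $X_{J,K}$, its global minimizer. As $\min\{J,K\}\to\infty$, this point converges in $\mathcal D$, uniformly in $m$, to the unique solution $V\in\mathcal D$ of $R(V,m)=0$.
\end{theorem}

\begin{proof}
\textbf{Step 1. A Hypoelliptic Estimate.}
On $e^{ikx}f(v)$, the operator $\mathcal A$ acts as $\mathcal A_k=\alpha-\epsilon\partial_v^2-ikv$ with Neumann conditions. This is invertible by the Lax-Milgram theorem. The real and imaginary parts of $\int\bar f\mathcal A_kf$ give
\[
\alpha\|f\|^2+\epsilon\|f'\|^2+|k|\int_0^\pi v|f|^2dv\le2\|\mathcal A_kf\|\|f\| .
\]
For $0<h\le1$, Poincar\'e's inequality on $[0,2h]$ gives $\|f\|^2\le C(h^{-1}\int v|f|^2+h^2\|f'\|^2)$. Take $h=|k|^{-1/3}$ for $k\neq0$, and write $[k]:=1+|k|$. We obtain, for all $k$,
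\[
[k]^{2/3}\|f\|+[k]^{1/3}\|f'\|\le C\|\mathcal A_kf\| .
\]
Pairing $\mathcal A_kf$ with $-f''$ gives $\epsilon\|f''\|^2\le\|\mathcal A_kf\|\|f''\|+|k|\|f\|\|f'\|$. So $\|f''\|\le C\|\mathcal A_kf\|$ as well. For $\varphi=\sum\varphi_{kj}e^{ikx}\cos(jv)$, it follows that
\[
\sum_{k,j}\big([k]^{1/3}+[j]\big)^4|\varphi_{kj}|^2\le C\|\mathcal A\varphi\|^2 .
\]
Cosine polynomials are dense in the domain of each $\mathcal A_k$. So $\mathcal A:\mathcal D\to L^2$ is bijective, and $\mathcal T:=\partial_v\mathcal A^{-1}$ is compact on $L^2$. We have $([k][j])^{1/4}\le[k]^{1/3}+[j]$. The one-dimensional embeddings $H^{1/4}\subset L^4$ and $H^{1/2}\subset L^q$, applied in each variable with Minkowski's inequality, therefore give
\begin{equation}\label{sob}
\|\varphi_v\|_{L^4}+\|\varphi\|_{L^q}\le C_q\|\mathcal A\varphi\|\qquad(2\le q<\infty).
\end{equation}

\textbf{Step 2. Uniform Invertibility.}
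For measurable $\zeta$ with $|\zeta|\le\|H'\|_\infty$, put $\mathcal A^\zeta:=\mathcal A+\zeta\partial_v$. Take $\varphi\in X$ and a large even integer $q$. By Young's inequality,
\[
\langle\varphi^{q-1},\mathcal A^\zeta\varphi\rangle=\int_Y\big(\alpha\varphi^q+\epsilon(q-1)\varphi^{q-2}\varphi_v^2+\zeta\varphi^{q-1}\varphi_v\big)\ge\frac\alpha2\int_Y\varphi^q .
\]
By \eqref{sob}, $\|\varphi\|^q\le C\|\mathcal A^\zeta\varphi\|\|\mathcal A\varphi\|^{q-1}$. Also $\epsilon\|\varphi_v\|^2\le\|\mathcal A\varphi\|\|\varphi\|$, so $\|\mathcal A\varphi\|\le2\|\mathcal A^\zeta\varphi\|+C\|\varphi\|$. Combining these and using density,
\begin{equation}\label{inv}
\|\mathcal A\varphi\|\le C\|\mathcal A^\zeta\varphi\|\qquad(\varphi\in\mathcal D),
\end{equation}
with $C$ independent of $\zeta$. By the Fredholm alternative, $1+\zeta\mathcal T$ and its adjoint have uniformly bounded inverses. Moreover, $R(V_1,m)-R(V_2,m)=-\mathcal A^{\bar\zeta}(V_1-V_2)$, where $\bar\zeta$ is the mean of $H'$ between $\partial_vV_1$ and $\partial_vV_2$. Hence
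\begin{equation}\label{stab}
\|\mathcal A(V_1-V_2)\|\le C\|R(V_1,m)-R(V_2,m)\| .
\end{equation}
In particular $E(\cdot,m)$ is coercive, and it has a minimizer in $X_{J,K}$.

\textbf{Step 3. Critical Points Have Small Residual.}
Let $V$ be critical, with residual $R$, and put $\zeta=H'(V_v)$. Then $\langle R,\mathcal A^\zeta\varphi\rangle=0$ for all $\varphi\in X_{J,K}$. Since $-\mathcal A^\zeta V=R+\Theta(V_v)-v(F_m-\beta^{-1})$, the choice $\varphi=V$ gives $\|R\|\le C$. By \eqref{stab} with $V_2=0$, $\|\mathcal AV\|\le C$.

The functions $F_m$ are bounded and equicontinuous, and $\mathcal T$ is compact. So $f:=v(F_m-\beta^{-1})-H(V_v)$ and $\mathcal T^*(\zeta R)$ lie in a compact subset of $L^2$ which does not depend on $J,K,m,V$. Let $\mathcal Q$ be the orthogonal projection onto $(\mathcal AX_{J,K})^\perp$. Criticality says that $R+\mathcal T^*(\zeta R)$ lies in the range of $\mathcal Q$. Since $R=f-\mathcal AV$,
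\[
(1+\zeta\mathcal T)^*R=\mathcal Q\big(f+\mathcal T^*(\zeta R)\big).
\]
As $\min\{J,K\}\to\infty$, $\mathcal Q\to0$ strongly, hence uniformly on compact sets. By Step 2, $\|R\|\le\omega_{J,K}$ for all critical points and all $m$, where $\omega_{J,K}\to0$.

\textbf{Step 4. Uniqueness and Convergence.}
Let $V_1,V_2\in X_{J,K}$ be critical for the same $m$, with residuals $R_i$ and coefficients $\zeta_i$. Put $\varphi:=V_1-V_2$. Since $\langle R_i,\mathcal A^{\zeta_i}\varphi\rangle=0$,
\[
\|\mathcal A^{\bar\zeta}\varphi\|^2=\langle R_2-R_1,\mathcal A^{\bar\zeta}\varphi\rangle
=\langle R_2,(\bar\zeta-\zeta_2)\varphi_v\rangle-\langle R_1,(\bar\zeta-\zeta_1)\varphi_v\rangle .
\]
We have $|\bar\zeta-\zeta_i|\le C|\varphi_v|$. By \eqref{sob} and \eqref{inv},
\[
\|\mathcal A\varphi\|^2\le C\omega_{J,K}\|\varphi_v\|_{L^4}^2\le C\omega_{J,K}\|\mathcal A\varphi\|^2 .
\]
So $\varphi=0$ once $J$ and $K$ are large. By \eqref{stab}, the critical points are Cauchy in $\mathcal D$ as $\min\{J,K\}\to\infty$, uniformly in $m$. The limit has zero residual, and \eqref{stab} shows that it is the only such element of $\mathcal D$.
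\end{proof}

\section{Conclusion}

A small HJB-I loss does not show that the ADP system has found the right control. In the regime of Theorem \ref{trap}, the system can stop the traffic, with a loss which is asymptotically the least possible when $K\epsilon$ and $\alpha$ tend to zero. For uniform traffic, a dominant controller and a small discount, $\epsilon^{-1+o(1)}$ modes in the speed are necessary and sufficient to exclude such rest points. At fixed noise and with a large enough basis, every rest point of \eqref{adp} nearly solves the HJB-I equation for its own traffic distribution.

The simulation in \cite{TB} uses very few modes, the symmetric basis, and parameters which violate \eqref{D}, so our results make no prediction about it. Three questions remain open:
\begin{enumerate}
\item whether an open trap persists when $J=K$, where we have only proved that spurious rest points exist;
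\item whether $\epsilon^{-1+o(1)}$ modes also suffice in Theorem \ref{general}; and
\item whether the factor $\epsilon^{-\eta}$ in Theorem \ref{resolved} can be replaced by a large constant depending on the discount and the required accuracy.
\end{enumerate}

\end{document}
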